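\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rn}{\mathfrak R_n}
\newcommand{\Dr}{D_{\rm route}}
\newcommand{\Eg}{\mathcal E_{\rm glob}}
\newcommand{\be}{\mathbf e}

\title{The Price of Rare Routing Regions:\\ Exact Minimax Rates for Sparse Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
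Nguyen, Le, Rinaldo and Ho recover a Top-$K$ Gaussian mixture of $k$ separated linear experts over its whole routing partition at rate $(\log n/n)^{1/(8K-2)}$, and ask whether this can be improved. We determine the minimax rates for all $2\le K<k$, without logarithmic gaps. For $k\ge2K$ their exponent is optimal: at separation $\Delta$, the risk in their loss is of order $\Delta^{2K/(4K-1)}n^{-1/(8K-2)}$. The probability of selecting the wrong experts has rate $n^{-1/(4K-1)}$, and the mean absolute error of the active experts has rate $n^{-2/(4K-1)}$. For $k<2K$ the exponents depend instead on the number of inactive experts, and one of them depends on its parity. Hence Top-1 and dense routing are the only choices that allow nearly parametric recovery uniformly over routers. We also show that, for $k\ge3K$, resolving all experts under one global matching takes order $\Delta^{-(4K-2)}\tau^{-(4K-1)}$ observations when each is active with probability at least $\tau$. The lower bounds hide a routing boundary between two active sets with matching moments. The upper bounds combine new scalar inverse inequalities with a weighted moment estimator.
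\end{abstract}

\section{Introduction}
A mixture of experts (MoE) combines several predictors with weights that depend on the input \cite{Jacobs}. Its sparse form evaluates only the $K$ experts with the highest routing scores \cite{Shazeer}. The router thus cuts the input space into regions, and an estimator has to learn both the experts and the places where they are used.

\paragraph{From retained regions to the full partition.}
Nguyen, Le, Rinaldo and Ho \cite{NLRH} recently quantified how separation affects this problem. On routing regions whose probability exceeds a fixed threshold, they recover the active experts at rate $\sqrt{\log n/n}$. To cover the remaining regions they let the threshold decrease, and for linear experts the rate becomes $(\log n/n)^{1/(8K-2)}$. For Top-2 the exponent is $1/14$. Their argument bounds the error on rare regions by a constant, so one might suspect that the slow rate comes from the proof. They leave its optimality open, together with the recovery of all experts under one matching.

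\paragraph{Problem setup.}
Fix $d\ge2$ and $2\le K<k$, and let $P_X$ be uniform on $\cX=[-1,1]^d$. A tuple $G=((\beta_{1j},\beta_{0j},\eta_j))_{j=1}^k$ defines experts $h_j(x)=\eta_j^\top x$ and logits $\ell_j(x)=\beta_{1j}^\top x+\beta_{0j}$. The active set $S_G(x)$ holds the labels of the $K$ largest scores $\beta_{1j}^\top x$, and a fixed priority order breaks ties. With $\phi$ the standard normal density, put
\[
\pi_j(x)=\frac{e^{\ell_j(x)}}{\sum_{i\in S_G(x)}e^{\ell_i(x)}},\qquad
M_G(x)=\sum_{j\in S_G(x)}\pi_j(x)\delta_{h_j(x)},\qquad
p_G(\cdot\mid x)=\phi*M_G(x).
\]
We observe $n$ independent pairs with $X\sim P_X$ and $Y\mid X\sim p_{G_*}(\cdot\mid X)$. This is the linear model of \cite[Section~6]{NLRH}, with the cube and the variance normalized. The true coefficients $\eta_j^*$ are at mutual distances of order $\Delta$.

\paragraph{Why rare regions matter.}
Take $k=4$ and $K=2$. Where $x_1>\theta x_2$, use the experts $0$ and $2x_1$ with weights $1/3$ and $2/3$. Elsewhere, use $x_1$ and $4x_1$ with weights $8/9$ and $1/9$. The experts are well separated, and each is active on half of the inputs. However, both mixing measures have mean $4x_1/3$ and second moment $8x_1^2/3$. Moving $\theta$ from $0$ to $w$ therefore changes the density by only $O(w^3)$, on a wedge of probability $w/4$. The change cannot be detected unless $nw^7\gtrsim1$. On the wedge, the expert values are wrong by order $w$ and the weights by order one. The weights thus have $L^2$ error of order $\sqrt w=n^{-1/14}$. It remains to see whether worse configurations exist, and what happens when there are too few experts to form two disjoint active sets.

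\begin{center}
\setlength{\fboxsep}{8pt}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Question:} \emph{For given $k$ and $K$, how much do rare routing regions cost?}
\end{minipage}}
\end{center}

\subsection{Related literature}
\paragraph{Estimation in sparse MoE.}
Density and parameter estimation under Top-$K$ gates were studied in \cite{TopK}. We take the regionwise loss, and the use of Remez inequalities on convex routing regions, from \cite{NLRH}, which proves no statistical lower bounds. Ghosh, Nguyen and Rinaldo \cite{Ghosh} give nearly matching bounds for prediction with sparse MoE. Their squared error is of order $1/n$ up to logarithms. Our losses concern the latent experts and the router, and behave differently.

\paragraph{Finite mixtures.}
Moment matching is the standard source of lower bounds for mixing measures \cite{HK,WY}, and polynomial test functions are the standard route to inverse bounds \cite{Lindsay,WY,Sep}. We use both. Our scalar lemma adds bounds for mixtures that share atoms, and for labelled errors much larger than the spacing of the atoms.

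\paragraph{Weak change points.}
A regime boundary is hard to locate where the two regimes touch. Rates of the form $n^{-1/(2r+1)}$ for singularities of order $r$ appear in \cite{Raimondo}, and the cube-root rate for threshold regression at a kink appears in \cite{HLS}. Our wedges use this mechanism. Two distinct linear functions have contact of order at most one, but mixtures of them can have higher contact. We identify the largest order that Top-$K$ routing permits.

\subsection{Contributions and main findings}
Two active sets differ in at most $m$ experts. The rates depend on $m$ through a contact order $r$ and a critical probability $w_n$:
\begin{equation}\label{eq:mr}
m:=\min\{K,k-K\},\qquad r:=\min\{2m,2K-1\},\qquad w_n:=(n\Delta^{2r})^{-1/(2r+1)}.
\end{equation}
Call $(k,K)$ \emph{exceptional} if $m$ is even and $m\le K-2$.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Exact rates on the full partition.}
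The misrouting probability has minimax rate $w_n$, and the loss $D_K$ of \cite{NLRH} has rate $\Delta\sqrt{w_n}$. The active-expert error has rate $\Delta w_n^2$, except that exceptional pairs have the slower rate $n^{-1/(2m+1)}$ (Theorem~\ref{thm:main}). For $k\ge2K$ the rates are sharp jointly in $n$ and $\Delta$. For $k<2K$ we treat $\Delta$ as fixed.

\item \textbf{The cost of low exposure.}
If $k\ge2K$ and every expert is active with probability at least $\tau$, one permutation matches all experts over the whole domain with error $O(\Delta^{-(2K-2)}\tau^{-(2K-1/2)}n^{-1/2})$. All three exponents are optimal for $k\ge3K$ (Theorem~\ref{thm:exposure}).

\item \textbf{An estimator without logarithmic loss.}
We weight moment errors by the local spacing of the experts. The resulting discrepancy controls all of these losses (Theorem~\ref{thm:inverse}), and a minimum-distance estimator makes it small with no logarithmic factor (Proposition~\ref{prop:est}).
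\end{enumerate}
Table~\ref{tab} lists the exponents for eight experts.

\begin{table}[ht]
\centering\small
\caption{Exponents $a$ in the rate $n^{-a}$ for $k=8$ and fixed separation. The columns $K=1$ and $K=8$ are upper bounds from \cite{NLRH}, up to logarithms. The pair $(8,6)$ is exceptional.}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
Active count $K$&1&2&3&4&5&6&7&8\\
\midrule
Bound of \cite{NLRH} on $D_K$ and expert error&1/2&1/14&1/22&1/30&1/38&1/46&1/54&1/2\\
Minimax, $D_K$&&1/14&1/22&1/30&1/26&1/18&1/10&\\
Minimax, misrouting&&1/7&1/11&1/15&1/13&1/9&1/5&\\
Minimax, expert error&&2/7&2/11&2/15&2/13&1/5&2/5&\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:notation} fixes the model class and the losses. Section~\ref{sec:inverse} states the inverse bounds, Section~\ref{sec:rates} derives the minimax rates, and Section~\ref{sec:disc} discusses their scope. The proofs are in Appendices~\ref{app:scalar}--\ref{app:rates}.

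\section{Notation and Standing Assumption}\label{sec:notation}
\subsection{Model class}
Let $\cG$ be the set of tuples with all coordinates in $[-A,A]$. Estimators may take any value in $\cG$. The constant $A$ is fixed, and the lower bounds require it to exceed a number depending only on $k$. On $\cG$, expert values lie in $[-M,M]$ with $M=Ad$, and active weights are bounded below.

\begin{assumption}[Separated experts]\label{ass}
For some $\Delta\in(0,1]$, the truth belongs to
\[
\cG(\Delta):=\{G\in\cG:\ \Delta\le\|\eta_i-\eta_j\|_2\le A\Delta\text{ for all }i\ne j\}.
\]
\end{assumption}
This is the coefficient-cluster condition under which \cite{NLRH} obtain their explicit rate. It gives $\Delta_{\rm sep}:=\min_{i\ne j}\|h_i^*-h_j^*\|_{L^1(P_X)}\asymp\Delta$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k,K,d,A$ when $k\ge2K$. \emph{When $k<2K$, they may also depend on $\Delta$.} Stars mark quantities of $G_*$. We write $\Sigma_k$ for the permutations of $[k]$, $\be_1,\be_2$ for the first two coordinate vectors, and $\|f\|_C=\sup_C|f|$.

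\subsection{Routing regions and losses}
A \emph{region} of the pair $(G,G_*)$ is a set $C=\{x:S_{G_*}(x)=S,\ S_G(x)=T\}$ with $w_C:=P_X(C)>0$. Regions are convex, and there are at most $\binom kK^2$ of them. Let $P_C$ be the conditional law on $C$. With $\sigma$ ranging over the bijections $S\to T$, the loss of \cite[Definition~4.1]{NLRH} is $D_K=(\sum_Cw_CD_C^2)^{1/2}$, where
\[
D_C=\min_\sigma\sum_{j\in S}\Big[\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(P_C)}+\Delta_{\rm sep}\|\pi_{\sigma(j)}-\pi_j^*\|_{L^1(P_C)}\Big].
\]
The active-expert error, the misrouting probability and the globally matched error are
\begin{gather*}
\cE_K=\sum_C\min_\sigma\sum_{j\in S}\int_C|h_{\sigma(j)}-h_j^*|\,dP_X,\qquad
\Dr=\min_{\sigma\in\Sigma_k}P_X\{S_G(X)\ne\sigma(S_{G_*}(X))\},\\
\Eg=\min_{\sigma\in\Sigma_k}\max_j\|h_{\sigma(j)}-h_j^*\|_{L^1(P_X)}.
\end{gather*}
In \cite{NLRH} the active-expert error is evaluated at the bijection attaining $D_C$. We use the best bijection on each region. Our lower bounds therefore hold for both versions, and our upper bound concerns the version above.

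\section{Inverse Bounds on the Full Routing Partition}\label{sec:inverse}
Recovery is hardest at inputs where experts nearly agree, so we give more weight to errors at those inputs. Define the conditional moments and the relative spacing by
\[
\mathsf m_{s,G}(x)=\int z^s\,M_G(x)(dz),\qquad \gamma_G(x)=\Delta^{-1}\min_{i\ne j}|h_i(x)-h_j(x)|,
\]
where the minimum runs over all $k$ labels. For $w\in(0,1]$, put
\begin{equation}\label{eq:rho}
\epsilon(x)=\sum_{s=1}^{2K-1}|\mathsf m_{s,G}(x)-\mathsf m_{s,G_*}(x)|,\qquad
\rho_w(G,G_*)=\int\frac{\epsilon(x)}{w\vee\gamma_G(x)\vee\gamma_{G_*}(x)}\,dP_X(x).
\end{equation}

\begin{theorem}[Full-partition inverse bounds]\label{thm:inverse}
Let $G,G_*\in\cG(\Delta)$ and $w\in(0,1]$. Put $\rho=\rho_w(G,G_*)$ and $\lambda=\rho/(\Delta w)^r$. Then
\[
\Dr\lesssim(1+\lambda)w,\qquad D_K\lesssim(1+\lambda)\Delta\sqrt w,\qquad
\cE_K\lesssim\begin{cases}w+\rho^{1/m},&(k,K)\text{ exceptional},\\(1+\lambda)\Delta w^2,&\text{otherwise}.\end{cases}
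\]
If $k\ge2K$ and every true expert is active with probability at least $w$, then also $\Eg\lesssim\lambda\Delta$.
\end{theorem}

Appendix~\ref{app:inverse} contains the proof. A region of probability $w$ could a priori contribute $\Delta w$ to the expert error. The theorem reduces this to $\Delta w^2$ by showing that, outside the exceptional case, a large displacement leaves a trace in the moments even on a rare region. For $k<2K$ a second effect enters. The true and fitted active sets then share $K-m$ experts that can be learned on large regions, and this lowers the contact order from $2K-1$ to $2m$.

\section{From Inverse Bounds to Minimax Rates}\label{sec:rates}
\subsection{Estimation of the weighted moments}
\begin{proposition}[Weighted moment estimator]\label{prop:est}
For every $\Delta,w\in(0,1]$ there is a measurable estimator $\widehat G_w$, with values in $\cG(\Delta)$, such that
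\[
\sup_{G_*\in\cG(\Delta)}\E_{G_*}\,\rho_w(\widehat G_w,G_*)\lesssim(nw)^{-1/2}.
\]
\end{proposition}
The estimator, built in Appendix~\ref{app:est}, adapts the minimum-distance method of Yatracos \cite{Yatracos}. The denominator in Eq.~\eqref{eq:rho} uses the larger of the two spacings. As a result, all test functions involving the truth lie under one envelope of squared norm $O(1/w)$, and no logarithm arises.

\subsection{Recovery over the full partition}
For a loss $\mathcal L$, write $\Rn(\mathcal L)=\inf_{\widehat G}\sup_{G_*\in\cG(\Delta)}\E_{G_*}\mathcal L(\widehat G,G_*)$.

\begin{theorem}[Minimax rates]\label{thm:main}
Let $2\le K<k$ and $n\Delta^{2r}\ge1$. With the notation of Eq.~\eqref{eq:mr},
\[
\Rn(\Dr)\asymp w_n,\qquad \Rn(D_K)\asymp\Delta\sqrt{w_n},\qquad
\Rn(\cE_K)\asymp\begin{cases}n^{-1/(2m+1)},&(k,K)\text{ exceptional},\\ \Delta w_n^2,&\text{otherwise}.\end{cases}
\]
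\end{theorem}
See Appendix~\ref{app:main} for the proof. For $k\ge2K$, the bound of \cite[Proposition~5.7 and Section~6.3]{NLRH} on $D_K$ and the minimax rate are, respectively,
\[
\Delta^{-\frac{2K-2}{4K-1}}\Big(\frac{\log n}n\Big)^{\frac1{8K-2}}
\qquad\text{and}\qquad
\Delta^{\frac{2K}{4K-1}}\,n^{-\frac1{8K-2}}.
\]
The power of $n$ cannot be improved, while the logarithm disappears and the power of $\Delta$ changes sign. In this range the lower bound compares one fixed model with a small rotation of its router. It holds even if all experts and intercepts are known.

The parity effect has a simple source. When $m$ is even and $m\le K-2$, the active values near a boundary can split into two distant groups, each with contact order $m$. Across the boundary, one group gains a label and the other loses one. The expert error on the wedge is then of order one.

\begin{corollary}[Likelihood and threshold constants]\label{cor}
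\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A measurable maximum likelihood estimator over $\cG(\Delta)$, if it exists, attains the rates of Theorem~\ref{thm:main} in probability, with $n$ replaced by $n/\log n$.
\item Let $k\ge2K$, and let $D_{K,\tau}$ be $D_K$ with the sum restricted to $w_C\ge\tau$. For small $\tau$, the best constant on $\cG(\Delta)$ in the inequality
\[
\|p_G-p_{G_*}\|_{L^2(P_X\otimes dy)}\ge C_{K,\tau}\Delta_{\rm sep}^{2K-2}D_{K,\tau}
\]
of \cite[Theorem~4.5]{NLRH} satisfies $C_{K,\tau}\asymp\tau^{2K-1}$.
\end{enumerate}
\end{corollary}

The least favorable routers give several experts the same slope. Slow rates persist when this is forbidden.

\begin{proposition}[Separated routing slopes]\label{prop:slopes}
Let $k\ge2K+1$ and fix $\Delta$. Over the truths in $\cG(\Delta)$ with $\|\beta_{1i}^*-\beta_{1j}^*\|_2\ge1/k$ for all $i\ne j$, the minimax risks in $\cE_K$ and $D_K$ are at least $c\,n^{-2/5}$ and $c\,n^{-1/10}$, where $c>0$ does not depend on $n$.
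\end{proposition}
These two results are proved in Appendices~\ref{app:cor} and~\ref{app:slopes}.

\subsection{Recovery under one global matching}
Let $\cG(\Delta,\tau)$ consist of the tuples in $\cG(\Delta)$ with $P_X\{j\in S_G(X)\}\ge\tau$ for every $j$.

\begin{theorem}[Sharp exposure dependence]\label{thm:exposure}
Let $k\ge3K$, $n\Delta^{4K-2}\ge1$ and $0<\tau\le\tau_0$, where $\tau_0>0$ depends only on $k$. Then
\[
\inf_{\widehat G}\sup_{G_*\in\cG(\Delta,\tau)}\E_{G_*}\Eg(\widehat G,G_*)
\asymp\Delta\min\Big\{1,\big(n\Delta^{4K-2}\tau^{4K-1}\big)^{-1/2}\Big\}.
\]
The upper bound holds for all $k\ge2K$ and $\tau\in(0,1]$.
\end{theorem}
The proof is in Appendix~\ref{app:exposure}. No overlap between active sets is needed for a global matching. The exponent $4K-1$ has two sources. A thin wedge holds only $n\tau$ observations, and on it the experts may be only $\Delta\tau$ apart.

\section{Discussion}\label{sec:disc}
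On retained regions, \cite{NLRH} show that a smaller $K$ lowers the separation exponent. On the full partition the dependence on $K$ is not monotone. Top-1 and dense routing are nearly parametric, every intermediate choice is polynomially slower, and the worst choices activate about half of the experts. This happens although the number of experts is known, the experts are separated, and the active weights are bounded below.

These are worst-case statements. They use experts that cross near a routing boundary, and for $k<2K$ they use slopes that shrink with $n$. They do not describe a generic fixed model. Our estimator requires $\Delta$, and we make no claim about its computational cost. Three rates remain open: the joint rate in $(n,\Delta)$ for $k<2K$, the exposure rate for $k<3K$, and the exact rate under separated slopes.

\appendix
\section{Scalar Inversion with Shared Atoms}\label{app:scalar}
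In this appendix $m$ is any integer in $[K]$, and $r=\min\{2m,2K-1\}$. Constants depend only on $K,M,p_0$.

\begin{lemma}\label{lem:scalar}
Let $\mu,\mu'$ be probability measures on $[-M,M]$, each with $K\ge2$ atoms of weight at least $p_0$. Suppose that the atoms of $\mu$ are at least $\delta>0$ apart, and those of $\mu'$ at least $\delta'>0$ apart. Suppose also that $K-m$ designated atoms are shared, and that the two weight vectors are proportional on them. Match each shared atom to itself and the others in increasing order. Let $L$ and $g$ be the largest location and weight differences in this matching. Put $u=\delta\wedge\delta'$, $v=\delta\vee\delta'$ and $\epsilon=\sum_{s=1}^{2K-1}|\int z^sd(\mu-\mu')|$. Then
\begin{enumerate}[label=(\alph*)]
\item $v^{r-1}L+v^rg\lesssim\epsilon$;
\item $u^{m-1}L^{r-m+1}\lesssim\epsilon$, if $m$ is odd or $m\ge K-1$;
\item $u^{m-1}vL^m\lesssim\epsilon$, if $m\le K-2$.
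\end{enumerate}
\end{lemma}
For $m=K$, part (a) is a moment version of \cite[Lemma~C.2]{NLRH}, whose isolating polynomial we reuse in Step~3.

\begin{proof}
After exchanging $\mu$ and $\mu'$ if necessary, proportionality gives
\[
\nu:=\mu-\mu'=\sum_{j=1}^ma_j\delta_{s_j}-\sum_{j=1}^mb_j\delta_{t_j}+\nu_0,
\]
where $s_1<\dots<s_m$, $t_1<\dots<t_m$, and $\nu_0$ is a nonnegative measure on the shared atoms. Every polynomial $F$ below has degree at most $r$ and bounded coefficients, so $|\int F\,d\nu|\lesssim\epsilon$. Let $P(z)=\prod_j(z-t_j)^2$. If $m<K$, testing with $P$ gives
\begin{equation}\label{eq:positive}
\sum_ja_jP(s_j)+\int P\,d\nu_0\lesssim\epsilon.
\end{equation}

\medskip\noindent\textbf{Step 1: Small displacement.}
Suppose $L<v/4$. Then (b) and (c) follow from (a). Each pair $\{s_j,t_j\}$ contains an atom of the measure with spacing $v$. Hence these pairs and the shared atoms are at mutual distance at least $v/2$. If $m<K$, Eq.~\eqref{eq:positive} bounds the mass of $\nu_0$ by $O(\epsilon/v^r)$, which controls the weight differences on shared atoms.

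Let $R_j(z)=\prod_{l\ne j}(z-s_l)(z-t_l)$, so that $|R_j(s_j)|\gtrsim v^{2m-2}$. At a shared atom $z$ we have $|z-s_l|\le2|z-t_l|$, and therefore $|R_j(z)|\lesssim P(z)/(z-t_j)^2$. Testing with $(z-t_j)R_j$ and with $R_j$, and using Eq.~\eqref{eq:positive}, yields
\[
|s_j-t_j|\,|R_j(s_j)|\lesssim\epsilon+\mathbf 1_{\{m<K\}}\frac\epsilon v,\qquad
|a_jR_j(s_j)-b_jR_j(t_j)|\lesssim\epsilon+\mathbf 1_{\{m<K\}}\frac\epsilon{v^2}.
\]
Since $v\le2M$, the first bound gives $|s_j-t_j|\lesssim\epsilon/v^{r-1}$. Since $R_j(t_j)/R_j(s_j)=1+O(|s_j-t_j|/v)$, the second gives $|a_j-b_j|\lesssim\epsilon/v^r$. This proves (a).

\medskip\noindent\textbf{Step 2: Two isolated atoms.}
From now on $L\ge v/4$. As $g\le1$, part (a) reduces to $v^{r-1}L\lesssim\epsilon$. After a reflection, $L=t_j-s_j$ for some $j$. The interval $[s_j,t_j]$ contains an open gap of length at least $L/(2K)$ that is free of atoms. To its left lie at least $j$ of the $s_l$, and some number $q\le j-1$ of the $t_l$.

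Each $t_l$ is at distance less than $\delta/2$ from at most one $s_i$. Hence some $s\in\{s_l\}$ on the left is at distance at least $\delta/2$ from every $t_l$ on the left. It is also at distance at least $\delta$ from the other atoms of $\mu$. On the right, the $t_l$ outnumber the $s_l$. So some $t\in\{t_l\}$ on the right has the same properties with $\delta'$ and $\mu'$ in place of $\delta$ and $\mu$.

\medskip\noindent\textbf{Step 3: At most one shared atom.}
Let $m\ge K-1$. The list of the $s_l$, the $t_l$ and the shared atoms has $r+1$ entries, say $N\ge1$ on the left and $N'\ge1$ on the right. Test with the monic polynomial whose roots are all entries except $s$, and then do the same for $t$. This gives
\[
\delta^{N-1}L^{r+1-N}\lesssim\epsilon,\qquad(\delta')^{N'-1}L^{r+1-N'}\lesssim\epsilon.
\]
Because $L\gtrsim v$, the inequality involving the larger spacing gives (a). Because $N\wedge N'\le\lfloor(r+1)/2\rfloor=m$, the one involving the smaller count gives (b).

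\medskip\noindent\textbf{Step 4: Several shared atoms.}
Let $m\le K-2$, so that $r=2m$. Let $\varrho\gtrsim\delta'$ be the distance from $t$ to the support of $\mu$. The polynomial
\[
\big((z-t)^2-\varrho^2\big)\prod_{l:\,t_l\ne t}(z-t_l)^2
\]
is nonnegative on that support and vanishes at each $t_l\ne t$. Its integral against $\nu$ is thus at least $p_0\varrho^2\prod_{t_l\ne t}(t-t_l)^2$. Together with the bound $P(s)\lesssim\epsilon$ from Eq.~\eqref{eq:positive}, this gives
\[
\delta^{2q}L^{2m-2q}\lesssim\epsilon,\qquad(\delta')^{2m-2q}L^{2q}\lesssim\epsilon.
\]
If $q=0$, the first inequality implies all three claims. Otherwise $1\le q\le m-1$. The inequality involving the larger spacing gives (a). The geometric mean of the two is $\delta^q(\delta')^{m-q}L^m\lesssim\epsilon$, which gives (c). If $m$ is odd, then $\min\{2q,2m-2q\}\le m-1$, which gives (b).
\end{proof}

\section{Proofs for Results in Section~\ref{sec:inverse}}\label{app:inverse}
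\subsection{Reduction of a region to one point}
We begin with the degree-one Remez inequality of \cite{BG}, in the form we need.

\begin{lemma}\label{lem:remez}
Let $C\subseteq\cX$ be convex with $w_C=P_X(C)>0$, and let $f$ be affine. For all $t>0$,
\[
P_C\{|f|<t\|f\|_C\}\le4dt,\qquad\text{and}\qquad\|f\|_C\ge w_C\|f\|_\cX/(4d).
\]
\end{lemma}
\begin{proof}
For the first bound, we may assume that $t<1/2$ and that the event is nonempty. The oscillation $\omega$ of $f$ on $C$ is then at least $\|f\|_C/2$. The closure of $C$ contains the two cones over any level section of $f$ with apexes at a maximizer and a minimizer. Comparing volumes bounds the density of $f(X)$ under $P_C$ by $d/\omega$, which proves the claim. For the second bound, apply the first on $\cX$ and let $t\downarrow\|f\|_C/\|f\|_\cX$.
\end{proof}

Suppose the true and fitted active sets equal $S$ and $T$ throughout a convex set $C$. For a bijection $\sigma:S\to T$, define the affine contrasts $c^\sigma_{ij}=(\ell_{\sigma(i)}-\ell_{\sigma(j)})-(\ell_i^*-\ell_j^*)$. On $C$ we have $c_{ij}^\sigma=\log(\pi_{\sigma(i)}/\pi_i^*)-\log(\pi_{\sigma(j)}/\pi_j^*)$. The weights are bounded below and softmax is Lipschitz, so
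\begin{equation}\label{eq:contrast}
\max_j|\pi_{\sigma(j)}(x)-\pi_j^*(x)|\asymp\max_{i,j}|c^\sigma_{ij}(x)|,\qquad x\in C.
\end{equation}
In the rest of this appendix, $G,G_*,w,\rho,\lambda$ are as in Theorem~\ref{thm:inverse}.

\begin{lemma}[Test point]\label{lem:point}
If $w_C>0$, such a set $C$ contains a point $x_C$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma$, each of $\max_j|h_{\sigma(j)}-h_j^*|$ and $\max_j|\pi_{\sigma(j)}-\pi_j^*|$ is bounded on $C$ by a constant times its value at $x_C$.
\item $\gamma_G(x_C)\wedge\gamma_{G_*}(x_C)\gtrsim w_C$.
\item $w_C\,\epsilon(x_C)\le2\rho\,(v_C\vee w)$, where $v_C:=\gamma_G(x_C)\vee\gamma_{G_*}(x_C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider all contrasts, and all differences between two of the $2k$ experts. By Lemma~\ref{lem:remez} and a union bound, all of these functions satisfy $|f(x)|\gtrsim\|f\|_C$ on a set of $P_C$-probability at least $3/4$. On that set, Eq.~\eqref{eq:contrast} gives (i), and the second part of Lemma~\ref{lem:remez} gives (ii). By Markov's inequality, (iii) holds with $P_C$-probability at least $1/2$.
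\end{proof}

\subsection{Shared experts}
\begin{lemma}\label{lem:shared}
Let $k<2K$ and let $\rho$ be smaller than a suitable constant. For every region, with active sets $S$ and $T$, there are a set $U\subseteq S$ of size $K-m$ and an injection $\psi:U\to T$ such that
\begin{equation}\label{eq:shared}
\|h_{\psi(j)}-h_j^*\|_\cX+\|c_{ij}^\psi\|_\cX\lesssim\rho,\qquad i,j\in U.
\end{equation}
\end{lemma}
\begin{proof}
Cut $\cX$ by all tie hyperplanes of unequal slopes in either model, and let $Q$ be a largest open cell. Then $P_X(Q)=P_X(-Q)\gtrsim1$. On $\pm Q$ the true and fitted active sets are constant, say $S_\pm$ and $T_\pm$. Apply Lemma~\ref{lem:scalar}(a), with no shared atoms, at the test points of $\pm Q$. By Lemma~\ref{lem:point}, Eq.~\eqref{eq:contrast} and Lemma~\ref{lem:remez}, we obtain bijections $S_\pm\to T_\pm$ satisfying Eq.~\eqref{eq:shared}.

Both tuples are separated and $\rho$ is small. The two bijections therefore combine into one bijection $\psi$ from $W=S_+\cup S_-$ to $W'=T_+\cup T_-$, which maps $I=S_+\cap S_-$ onto $I'=T_+\cap T_-$. We have $|I|\ge2K-k=K-m\ge1$. Adding contrasts through a label in $I$ extends Eq.~\eqref{eq:shared} to all $i,j\in W$. It remains to find $K-m$ labels $j\in S\cap W$ with $\psi(j)\in T$.

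If $S\subseteq W$, then $\psi(S)$ and $T$ are $K$-subsets of $[k]$, so they share at least $2K-k$ labels. The case $T\subseteq W'$ is symmetric. Otherwise, take $j\in S\setminus W$ and any $i\in I$. Label $i$ outranks $j$ on both $Q$ and $-Q$. Their slopes must then be equal, with $i$ having priority, so $i$ is active whenever $j$ is. Thus $I\subseteq S$. Likewise $I'\subseteq T$, and we choose $U\subseteq I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}
\noindent\textbf{Step 1: Large discrepancies.}
The denominator in Eq.~\eqref{eq:rho} is bounded above, so $\int\epsilon\,dP_X\lesssim\rho$. Within each model, every expert is within $O(\Delta)$ of the conditional mean. Hence
\[
\max_{i,j}\|\eta_i-\eta_j^*\|_2\lesssim\Delta+\rho.
\]
Also $\rho\le\lambda\Delta w^2$, because $r\ge2$. Fix a small constant $c_0$. If $\rho>c_0\Delta$, then $D_K$, $\cE_K$ and $\Eg$ are $O(\rho)$, and $\lambda w^2\gtrsim1$. Since $\cE_K$ is also bounded, all claims follow. We may thus assume $\rho\le c_0\Delta$. Then all $2k$ coefficient vectors are within $O(\Delta)$ of one another, and Lemma~\ref{lem:shared} applies when $k<2K$.

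\medskip\noindent\textbf{Step 2: Bounds on one region.}
For a region $C$ and a bijection $\sigma$, put
\[
L_C=\Delta^{-1}\max_j\|h_{\sigma(j)}-h_j^*\|_C,\qquad g_C=\max_j\|\pi_{\sigma(j)}-\pi_j^*\|_C.
\]
Both are $O(1)$. Call $C$ \emph{negligible} if $k<2K$ and $w_C\le c_1\rho$, where $c_1$ is a large constant. We claim that every other region has a bijection for which
\begin{align}
w_C\big(v_C^{r-1}L_C+v_C^rg_C\big)&\lesssim\lambda w^r(v_C\vee w),\label{eq:A}\\
w_C^mL_C^{r-m+1}&\lesssim\lambda w^r(v_C\vee w)&&\text{if $(k,K)$ is not exceptional},\label{eq:B}\\
w_C^mv_CL_C^m&\lesssim\rho\,(v_C\vee w)&&\text{if $(k,K)$ is exceptional}.\label{eq:C}
\end{align}
If $k\ge2K$, apply Lemma~\ref{lem:scalar} with $m=K$ to $M_{G_*}(x_C)$ and $M_G(x_C)$, with spacings $\Delta\gamma_{G_*}(x_C)$ and $\Delta\gamma_G(x_C)$. Multiply the conclusions by $w_C/\Delta^r$ and use Lemma~\ref{lem:point}, noting that $\rho/\Delta^r=\lambda w^r$.

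If $k<2K$, first modify $M_G(x_C)$ using Lemma~\ref{lem:shared}. Move the atoms labelled $\psi(U)$ to the corresponding true locations, and divide their total mass in proportion to the true weights. Each location and weight changes by $O(\rho)$, and the weights stay bounded below. Since $\gamma_G(x_C)\gtrsim w_C>c_1\rho$, the atoms remain at least $\Delta\gamma_G(x_C)/2$ apart. Lemma~\ref{lem:scalar} now applies with $K-m$ shared atoms. Undoing the modification changes both sides of its inequalities by $O(\rho)$. After multiplication by $w_C$, this error is $O(\rho v_C)$ and is absorbed by the right sides. The claim follows.

\medskip\noindent\textbf{Step 3: Summation over regions.}
There are three types of region.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $C$ is negligible, then $w_C\lesssim\rho\le\lambda w^2$, and we use any bijection.
\item If $C$ is not negligible and $v_C>w$, then Eq.~\eqref{eq:A} gives $w_CL_C\lesssim\lambda w^2$ and $w_Cg_C\lesssim\lambda w$. In the exceptional case, Eq.~\eqref{eq:C} also gives $w_CL_C\lesssim\rho^{1/m}$.
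\item If $C$ is not negligible and $v_C\le w$, then $w_C\lesssim w$. Outside the exceptional case, Eq.~\eqref{eq:B} and $r\ge2m-1$ give
\[
(w_CL_C)^{r-m+1}\lesssim\lambda w^{r+1}w_C^{r-2m+1}\lesssim\lambda w^{2(r-m+1)},
\]
so that $w_CL_C\lesssim(1+\lambda)w^2$.
\end{enumerate}
Now $\cE_K\lesssim\Delta\sum_Cw_CL_C$, which gives both bounds on $\cE_K$. Since $L_C+g_C\lesssim1$, we also have
\[
D_K^2\lesssim\Delta^2\sum_Cw_C(L_C+g_C)\lesssim\Delta^2(1+\lambda)w.
\]

\medskip\noindent\textbf{Step 4: Misrouting.}
Pair a true label $j$ with a fitted label $i$ whenever $\|\eta_i-\eta_j^*\|_2<\Delta/2$. By separation, this is a partial matching. Extend it to $\sigma_0\in\Sigma_k$. If a region has $T\ne\sigma_0(S)$, every bijection $S\to T$ contains a pair at coefficient distance at least $\Delta/2$. Lemma~\ref{lem:remez} then gives $L_C\gtrsim w_C$. For type (2), this implies $w_C^2\lesssim\lambda w^2$. Types (1) and (3) already satisfy $w_C\lesssim(1+\lambda)w$. Summing bounds $\Dr$.

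\medskip\noindent\textbf{Step 5: Global matching.}
Under the exposure hypothesis, each true label $j$ is active on a region with $w_C\gtrsim w$. There $v_C\gtrsim w$, so Eq.~\eqref{eq:A} gives $w_CL_C\lesssim\lambda w^2$. By Lemma~\ref{lem:remez}, some fitted coefficient lies within $O(\Delta L_C/w_C)=O(\lambda\Delta)$ of $\eta_j^*$. If $\lambda$ is below a small constant, separation makes these fitted labels distinct. Otherwise, every permutation has error $O(\Delta)=O(\lambda\Delta)$. \qed

\section{Proofs for Results in Section~\ref{sec:rates}}\label{app:rates}
\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}
For $G\in\cG(\Delta)$, Lemma~\ref{lem:remez} gives $P_X\{\gamma_G<t\}\lesssim t$. Hence
\begin{equation}\label{eq:envelope}
\int(w\vee\gamma_G)^{-2}\,dP_X=\int_w^\infty2t^{-3}P_X\{\gamma_G<t\}\,dt\lesssim w^{-1}.
\end{equation}
Let $H_s$ be the Hermite polynomial with $\int H_s(y)\phi(y-z)\,dy=z^s$. Write $P_G$ for the law of $(X,Y)$ and $P_n$ for the empirical law. The function
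\[
f_{G,G'}(x,y)=\frac{\sum_{s=1}^{2K-1}\operatorname{sgn}\big(\mathsf m_{s,G}(x)-\mathsf m_{s,G'}(x)\big)H_s(y)}{w\vee\gamma_G(x)\vee\gamma_{G'}(x)}
\]
satisfies $f_{G',G}=-f_{G,G'}$ and $(P_G-P_{G'})f_{G,G'}=\rho_w(G,G')$.

Split $\cG(\Delta)$ into finitely many pieces according to which slopes are equal. Let $\cG_0$ be an enumerated union of countable dense subsets of these pieces. Define
\[
T_n(G)=\sup_{G'\in\cG_0}|(P_n-P_G)f_{G,G'}|,
\]
and let $\widehat G_w$ be the first $G\in\cG_0$ with $T_n(G)\le\inf_{\cG_0}T_n+n^{-1/2}$. For $G_*\in\cG_0$,
\[
\rho_w(\widehat G_w,G_*)\le T_n(\widehat G_w)+T_n(G_*)\le2T_n(G_*)+n^{-1/2}.
\]

We use two standard facts. First, a family of sets defined by one first-order formula over the real exponential field has finite VC dimension \cite{Wilkie,Laskowski}. Second, a countable VC-subgraph class with envelope $F$ satisfies $\E\sup_f|(P_n-P)f|\le c\,n^{-1/2}\|F\|_{L^2(P)}$, where $c$ depends only on the VC dimension \cite[Theorems~2.6.7 and~2.14.1]{VW}.

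The value $f_{G,G'}(x,y)$ is computed from $(x,y,G,G',w,\Delta)$ by a fixed number of arithmetic operations, exponentials and comparisons. These functions thus form a VC-subgraph class with dimension bounded in terms of $k,K,d$. The subclass $\{f_{G_*,G'}:G'\in\cG_0\}$ has envelope $\sum_s|H_s(y)|/(w\vee\gamma_{G_*}(x))$. The conditional moments of $Y$ are bounded, so Eq.~\eqref{eq:envelope} gives $\E_{G_*}T_n(G_*)\lesssim(nw)^{-1/2}$. This proves the bound on $\cG_0$.

For any other $G_*$, take $G_l\in\cG_0$ converging to it within its piece. For almost every $x$, the active sets eventually agree. Hence the sample laws converge in total variation, and $\rho_w(G,G_l)\to\rho_w(G,G_*)$ for each $G$. Fatou's lemma, applied to $\sum_{G\in\cG_0}P_{G_l}^{\otimes n}\{\widehat G_w=G\}\rho_w(G,G_l)$, extends the bound to $G_*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\textbf{Step 1: Upper bounds.}
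For $w=w_n$, Proposition~\ref{prop:est} gives $\E\lambda\lesssim(n\Delta^{2r}w^{2r+1})^{-1/2}=1$, and Theorem~\ref{thm:inverse} applies. For $\cE_K$ in the exceptional case, take instead $w=n^{-1/(2m+1)}$. Then $\E\rho\lesssim w^m$, and Jensen's inequality gives $\E\rho^{1/m}\lesssim w$.

\medskip\noindent\textbf{Step 2: Reduction to two models.}
Let $\mathbf h_G(x)$ be the sorted vector of active values, and $\boldsymbol\pi_G(x)$ the sorted vector of active weights. Sorting contracts the maximum norm. Moreover, by Eq.~\eqref{eq:contrast} and Lemma~\ref{lem:remez}, the $P_C$-mean of $\max_j|\pi_{\sigma(j)}-\pi_j^*|$ is comparable to its supremum on $C$. Thus, for all $G\in\cG$ and $G_*\in\cG(\Delta)$,
\begin{equation}\label{eq:pseudo}
\cE_K\ge d_h:=\int\|\mathbf h_G-\mathbf h_{G_*}\|_\infty\,dP_X,\qquad
D_K\gtrsim d_\pi:=\Delta\Big(\int\|\boldsymbol\pi_G-\boldsymbol\pi_{G_*}\|_\infty^2\,dP_X\Big)^{1/2}.
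\end{equation}
Each of $d_h$, $d_\pi$, $\Dr$ and $\Eg$ is a pseudometric. By Le Cam's two-point bound \cite[Chapter~2]{Tsybakov}, if $n\chi^2(P_G,P_{G'})\le1$, the maximal risk of any estimator over $\{G,G'\}$ in a pseudometric is at least a constant times the distance between $G$ and $G'$.

Put $\Psi(y)=\max_{0\le s\le2K}\sup_{|z|\le M}|\phi^{(s)}(y-z)|$. Every conditional density in the model is at least $\phi(|y|+M)$, and $\int\Psi(y)^2/\phi(|y|+M)\,dy<\infty$. Therefore
\begin{equation}\label{eq:chi}
|p_G(y\mid x)-p_{G'}(y\mid x)|\le a(x)\Psi(y)\quad\Longrightarrow\quad\chi^2(P_G,P_{G'})\lesssim\int a^2\,dP_X.
\end{equation}

\medskip\noindent\textbf{Step 3: The router.}
Partition the labels into $J_+$, $J_-$ and $J_0$, with $|J_\pm|=m$. In the model $G_\theta$, give $J_\pm$ the slope $\pm\xi(\be_1-\theta\be_2)$, where $0<\xi\le1$, and give $J_0$ the slope zero. Experts and intercepts will not depend on $\theta$. On the two sides of $x_1=\theta x_2$, the active sets are $S_\pm=J_\pm$ if $k\ge2K$, and $S_\pm=J_\pm\cup J_0$ otherwise. Up to a null set, $G_0$ and $G_w$ select different experts exactly on
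\[
V=\{x:\ x_1\text{ lies strictly between }0\text{ and }wx_2\},\qquad P_X(V)=\frac w4,\qquad\int_V|x_1|\,dP_X=\frac{w^2}{12}.
\]
On $\{x_1>0\}$ the model $G_0$ uses one active set, whereas $G_w$ uses each of two with probability at least $w/8$. Hence $\Dr(G_w,G_0)\ge w/8$.

Let $q_\pm$ be the probability vectors supported on $S_\pm$ and proportional to $e^{\beta_{0j}}$. We choose them using divided differences. For a finite set $Z\subset\R$, the signed measure
\[
\nu_Z=\sum_{z\in Z}\frac{\delta_z}{\prod_{z'\in Z\setminus\{z\}}(z-z')}
\]
annihilates polynomials of degree less than $|Z|-1$. Its signs alternate, and the largest node has positive mass.

\medskip\noindent\textbf{Step 4: The case $k\ge2K$.}
Take $\xi=1$ and $Z=\{0,1,\dots,2K-2,2K\}$. Set $\eta_j=\Delta z_j\be_1$, where $z_j$ runs over the positive atoms of $\nu_Z$ for $j\in J_+$, over its negative atoms for $j\in J_-$, and over $2K+1,\dots,k$ for $j\in J_0$. Let $e^{\beta_{0j}}=|\nu_Z\{z_j\}|$ on $J_\pm$, and $\beta_{0j}=0$ on $J_0$. The active weights are exactly $q_\pm$. Since $\nu_Z$ has total mass zero, $q_+-q_-$ is a multiple of $\nu_Z$.

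The node $2K$ has mass $1/(2K)!$. Each other node $z$ has absolute mass $1/[z!\,(2K-2-z)!\,(2K-z)]$, which is strictly larger. So the sorted weight vectors on the two sides differ. The sorted values differ by at least $\Delta|x_1|$, because the two sets of integers $z_j$ are different. Therefore
\begin{equation}\label{eq:distances}
d_\pi(G_w,G_0)\gtrsim\Delta\sqrt w,\qquad d_h(G_w,G_0)\gtrsim\Delta w^2.
\end{equation}
On $V$, expand $\phi(y-\Delta x_1z)$ in $z$. The terms of degree below $r=2K-1$ cancel, so
\begin{equation}\label{eq:wedge}
|p_{G_w}(y\mid x)-p_{G_0}(y\mid x)|\lesssim(\Delta w)^r\,\mathbf 1_V(x)\Psi(y)
\end{equation}
for almost every $x$. By Eq.~\eqref{eq:chi}, $\chi^2\lesssim\Delta^{2r}w^{2r+1}$. Taking $w=cw_n$ with $c$ small proves the three lower bounds.

\medskip\noindent\textbf{Step 5: The case $k<2K$.}
For integers $l\ge1$ and $N>2l$, put
\[
\nu_{l,N}=\sum_{z=2l}^{N-1}\nu_{\{0,\dots,2l-1,z\}}.
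\]
This measure annihilates polynomials of degree less than $2l$. On $\{0,\dots,N-1\}$ it has $l$ negative atoms and $N-l$ positive atoms. Label the atoms $z_j$ of $\nu_{m,k}$ so that the negative ones form $J_-$. Write $\nu_j$ for their masses, and set $\eta_j=\Delta z_j\be_1$. For a small constant $\kappa>0$, let
\begin{equation}\label{eq:intercepts}
e^{\beta_{0j}}=\frac{\nu_j}{1+\kappa}\ \ (j\in J_+),\qquad
e^{\beta_{0j}}=\nu_j\ \ (j\in J_0),\qquad
e^{\beta_{0j}}=\frac{|\nu_j|}{\kappa}\ \ (j\in J_-).
\end{equation}
Then $q_+$ is proportional to $(\nu_{J_+},(1+\kappa)\nu_{J_0})$, and $q_-$ is proportional to $(|\nu_{J_-}|,\kappa\nu_{J_0})$. These two vectors have the same sum, so $q_+-q_-$ is a multiple of $(\nu_j)$. For small $\kappa$, the least active weight in $q_-$ is below the least active weight in $q_+$.

Take $\xi=w^{2m+1}$. The actual weights are $q_\pm+O(\xi)$, so Eq.~\eqref{eq:distances} holds for small $w$. Equation~\eqref{eq:wedge} holds with $r=2m$ and an additional term $O(\xi)\Psi(y)$. Hence $\chi^2\lesssim w^{2r+1}$, and we again take $w=cw_n$.

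\medskip\noindent\textbf{Step 6: Exceptional pairs.}
Let $m=2l\le K-2$, so that $k-m-1>m$. Form two groups of experts. The first has coefficients $\Delta z\be_1$, with masses $\nu_j$ given by $\nu_{l,m+1}$. The second has coefficients $\Delta(z\be_1+\be_2)$, with masses given by $\nu_{l,k-m-1}$. Let $J_-$ hold the $2l$ negative atoms. The second group has $K-l-1\ge K-m$ positive atoms. Put $K-m$ of them in $J_0$, and put all remaining positive atoms in $J_+$. Use Eq.~\eqref{eq:intercepts} and the same $\xi$.

On $V$, expand the Gaussian densities of the first group about the mean $0$, and those of the second about $\Delta x_2$. In each group the terms of degree below $m$ cancel, so $\chi^2\lesssim w^{2m+1}$. For $w\le1/(4k)$, each value lies within $\Delta|x_2|/4$ of the center of its group. The first group contributes $l+1$ labels to $S_+$ but only $l$ to $S_-$. The sorted values therefore differ by at least $\Delta|x_2|/2$ on $V$, which gives $d_h\gtrsim w$. Take $w=cn^{-1/(2m+1)}$. \qed

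\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Let $\mathsf H$ be the Hellinger distance between $P_G$ and $P_{G_*}$. The Hermite identity and Cauchy--Schwarz give $\|\epsilon\|_{L^2(P_X)}\lesssim\mathsf H$. By Eq.~\eqref{eq:envelope}, $\rho_w\lesssim\mathsf H/\sqrt w$ for every $w$. A measurable likelihood maximizer over a subclass containing the truth satisfies $\mathsf H=O_P(\sqrt{\log n/n})$, by \cite[Theorem~5.5]{NLRH} and the discussion of restricted classes that follows it. The choices of $w$ in Step~1 above, with $n/\log n$ in place of $n$, now prove (i).

For (ii), the bound $C_{K,\tau}\gtrsim\tau^{2K-1}$ is proved in \cite[Section~6.3]{NLRH}. Conversely, take $w=8\tau$ in Step~4. Each half of $V$ is a region of probability $\tau$, so $D_{K,\tau}\gtrsim\Delta\sqrt\tau$. By Eq.~\eqref{eq:wedge}, the density distance is $O((\Delta\tau)^{2K-1}\sqrt\tau)$. \qed

\subsection{Proof of Proposition~\ref{prop:slopes}}\label{app:slopes}
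Give one special label the slope $w\be_2$. Give the others the slopes $\pm\be_1,\dots,\pm K\be_1$ and $(i/k)\be_1$ for $1\le i\le k-2K-1$. Up to a null set, the special label is active exactly on $V'=\{|x_1|<wx_2\}$. Set $\eta_j=\Delta z_j\be_1$. For the ordinary labels, take distinct integers $z_j\in[3,k+2]$ and $e^{\beta_{0j}}=1/z_j$. For the special label, take $z=-1$ in one model and $z=-2$ in the other, with $e^{\beta_0}=(K-1)/|z|$.

The two models agree outside $V'$. On $V'$, all scores and all expert values are $O(w)$, and the active labels satisfy $\sum_je^{\beta_{0j}}z_j=0$. Both conditional means are therefore $O(w^2)$, and both densities equal $\phi(y)+O(w^2)\Psi(y)$. By Eq.~\eqref{eq:chi}, $\chi^2\lesssim w^5$.

On $V'$, the sorted values differ by $\Delta|x_1|$. For small $w$, the special label has the largest weight in both models, and these two weights differ by a constant. Thus Eq.~\eqref{eq:distances} holds for this pair. Take $w=cn^{-1/5}$. \qed

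\subsection{Proof of Theorem~\ref{thm:exposure}}\label{app:exposure}
Here $r=2K-1$. Theorem~\ref{thm:inverse} and Proposition~\ref{prop:est} with $w=\tau$ give risk $O(\Delta(n\Delta^{2r}\tau^{2r+1})^{-1/2})$. With $w=1$, Step~1 in the proof of Theorem~\ref{thm:inverse} gives risk $O(\Delta+n^{-1/2})=O(\Delta)$. This proves the upper bound.

For the lower bound, let $\tau\le1/8$. Give $K$ labels the slope $\be_1$, another $K$ the slope $-\be_1$, and a third group $J$ of $K$ labels the slope $4\tau\be_2$. Give the remaining labels distinct fixed unit slopes in the $(\be_1,\be_2)$-plane with negative second coordinate. On $V''=\{|x_1|<4\tau x_2\}$, which has probability $\tau$, the active set is $J$. Almost everywhere else, no label of $J$ is active. Each of the other slopes has the strictly largest score on a fixed cone about its own direction. All labels thus have exposure at least $\tau$ when $\tau_0$ is small.

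Start from $\eta_j=\Delta z_j\be_1$ with $z_j=2j$ and zero intercepts. On $V''$ the weights are the constants $a_j=1/K$. The map
\[
(a_j,z_j)_{j\in J}\longmapsto\Big(\sum_{j\in J}a_jz_j^s\Big)_{s=0}^{2K-1}
\]
has an invertible Jacobian, which is a confluent Vandermonde matrix up to column scaling. The inverse function theorem gives a smooth curve $(a_j(t),z_j(t))$ that keeps the moments of orders $0,\dots,r-1$ fixed and increases the moment of order $r$ by $t$. We have $z'(0)\ne0$. Otherwise the first $K$ moment equations would force $a'(0)=0$, and the last moment could not move.

Let $G_t$ use the locations $z_j(t)$ and intercepts $\log(Ka_j(t))$ on $J$. For small $t>0$, it belongs to $\cG(\Delta,\tau)$ and satisfies $\Eg(G_t,G_0)\gtrsim\Delta t$. For $x\in V''$, let $R(z)$ be $\phi(y-\Delta x_1z)$ minus its Taylor polynomial of degree $r-1$ at zero. On the range of the locations, $|R|+|R'|\lesssim(\Delta\tau)^r\Psi(y)$. Hence
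\[
|p_{G_t}(y\mid x)-p_{G_0}(y\mid x)|=\Big|\sum_{j\in J}\big[a_j(t)R(z_j(t))-a_j(0)R(z_j(0))\big]\Big|\lesssim t(\Delta\tau)^r\Psi(y).
\]
The densities agree outside $V''$, so $\chi^2\lesssim t^2\Delta^{2r}\tau^{2r+1}$. The choice $t=c\min\{1,(n\Delta^{2r}\tau^{2r+1})^{-1/2}\}$ completes the proof. \qed

\end{document}
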